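# Undecidability of penalty boundedness in an Augmented Lagrangian algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Augmented Lagrangian algorithm of Birgin, Castillo and Martínez keeps one penalty parameter for each constraint and multiplies it by $\gamma>1$ when that constraint makes too little progress. For the usual algorithms with a single parameter, regularity of the solution guarantees that the parameter stays bounded. It is proved here that, under the constraint-wise rule, boundedness is undecidable, and that parameters which do stay bounded obey no computable bound. This holds for quadratic programs of a fixed dimension whose only KKT point satisfies linear independence, strict complementarity and second-order sufficiency. Every $\gamma>1$ is covered, and the programs can be taken strictly convex if $\gamma\ge 36$. The subproblems are solved exactly, and the initial multipliers are equal and interior to the safeguarding interval. The proof applies to 61 of the 65 methods compared by those authors, including the Powell-Hestenes-Rockafellar method. It shows that the penalty parameters simulate any given counter machine on an open set of problems.

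**Key words:** Nonlinear programming, Augmented Lagrangian methods, penalty parameters, lower bounds, undecidability.

## 1 Introduction

Birgin, Castillo and Martínez [4] compared 65 Augmented Lagrangian methods for the problem

$$\text{Minimize } f(x)\ \text{ subject to } g_i(x)\le 0,\ i=1,\dots,m,\quad x\in\Omega, \tag{1}$$

where $\Omega$ is a box. All the methods are instances of one model algorithm, in which each constraint has its own penalty parameter and its own test of progress. Under three axioms on the penalty function, Theorem 2 of [4] says that every limit point is degenerate or is a KKT point. It gives no information on the size of the penalty parameters.

Large parameters make the subproblems ill-conditioned, so a global convergence theorem is normally followed by a boundedness theorem. For a single parameter, controlled by a norm of the residuals, such theorems hold under linear independence of the active gradients, strict complementarity and second-order sufficiency [1, 2, 3, 7]. These assumptions were weakened in [5, 10], and a recent result for sharp Augmented Lagrangians is in [13]. We ask how much of this theory can be added to [4].

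We show that no effective version of it can. For each recursively enumerable set $\mathcal K$ we construct one regular quadratic program with the following property. If two of the initial penalty parameters are multiplied by $\gamma^n$, then the parameters stay bounded exactly when $n\in\mathcal K$. The integer $n$ may also be placed in the data of the problem, with all the initial parameters equal. Consequently, no algorithmically checkable condition is both necessary and sufficient for boundedness, and no computable function bounds the final parameters in the bounded case. These statements concern exact subproblem solutions in exact arithmetic. The program is in general nonconvex, but it can be taken strictly convex when $\gamma\ge36$.

Simulation of machines is a standard route to undecidability for piecewise linear dynamical systems [6, 11]. In optimization, the simplex method is known to perform hard computations along its path [8, 9]. The closest idea to ours is due to Šíma and Orponen [15], who use a clock to drive a weaker subnetwork and thereby compute with symmetric Hopfield networks. We borrow that architecture, because our interactions are given by a Hessian and are also symmetric. Here, however, the dimension is fixed, the iterates converge at least linearly, and both the clock and the unbounded memory must come from the penalty update. We know of no earlier undecidability result for an Augmented Lagrangian method.

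Section 2 states the algorithm and the main theorem, and reduces the iteration to a perturbed linear recurrence. Section 3 constructs periodic regimes of that recurrence, called clocks. Section 4 uses them to implement counter machines and completes the proof. Section 5 contains conclusions.

**Notation.** We write $[v]_i$ for the $i$-th component of $v$ and $\mathbf 1$ for a vector of ones. Also, $\mathbb N=\{0,1,2,\dots\}$, and $\|\cdot\|$ is the sup-norm or the matrix norm it induces. Inequalities between vectors, or between diagonal matrices, are componentwise.

## 2 Model algorithm and main result

Let $P(y,\rho,\mu)$ be a Penalty-Lagrangian function with continuous derivative $P'=\partial P/\partial y$, and let

$$L(x,\rho,\mu)=f(x)+\sum_{i=1}^m P(g_i(x),[\rho]_i,[\mu]_i).$$

Throughout the paper we fix

$$\gamma>1,\qquad \tau\in(0,1),\qquad \hat\rho>0,\qquad 0<\mu_{\min}<\hat\mu<\mu_{\max}.$$

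We need one assumption on $P$.

**Axiom A.** $P'(y,\rho,\mu)=\psi(\rho y,\mu)$, where $\psi(t,\mu)$ is nondecreasing in $t$ and $\psi(0,\mu)=\mu$. Near $(0,\hat\mu)$ the function $\psi$ is continuously differentiable, and $\kappa\equiv\partial_t\psi(0,\hat\mu)>0$.

The Powell-Hestenes-Rockafellar (PHR) method has $\psi(t,\mu)=\max\{0,\mu+t\}$. In the notation of [4], the families $P_4,\dots,P_8$ have $\psi$ equal to

$$\max\{0,\mu+\theta'(t)\},\quad \mu\theta'(t),\quad \mu\theta'(\mu t),\quad \mu\theta'(t/\mu),\quad \theta'(t+\tilde y)\ \text{ with }\theta'(\tilde y)=\mu,$$

respectively. Except for $\theta_2$, the functions $\theta$ of [4] are convex and twice continuously differentiable, with positive second derivative at the relevant point. The functions $P_1,P_2,P_3$ satisfy the axiom by inspection. So Axiom A holds for all the methods of [4] other than $(P_4,\theta_2)$ and the three that use $P_9$. This leaves 61 methods.

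**Algorithm 1** *(model algorithm of [4] with exact subproblems)*

Let $x_0\in\Omega$ and $\rho_1>0$ be given, and set $\mu_0=\hat\mu\mathbf 1$. For $k=1,2,\dots$ perform the following steps.

**Step 1.** Let $\bar\mu_k$ be the projection of $\mu_{k-1}$ onto $[\mu_{\min},\mu_{\max}]^m$. Let $x_k$ be any stationary point of $L(\cdot,\rho_k,\bar\mu_k)$ on $\Omega$.

**Step 2.** Set $[\mu_k]_i=P'(g_i(x_k),[\rho_k]_i,[\bar\mu_k]_i)$ for each $i$.

**Step 3.** For each $i$, set $[\rho_{k+1}]_i=[\rho_k]_i$ if

$$\max\{0,g_i(x_k)\}\le\tau\max\{0,g_i(x_{k-1})\} \tag{2}$$

and

$$|g_i(x_k)[\mu_k]_i|\le\tau\,|g_i(x_{k-1})[\mu_{k-1}]_i|. \tag{3}$$

Otherwise, set $[\rho_{k+1}]_i=\gamma[\rho_k]_i$.

Such a run is admissible in [4] for every choice of inner tolerances. We apply the algorithm to the problems

$$\text{Minimize } \tfrac12x^TBx-b^Tx\ \text{ subject to } g(x)\equiv x\le0,\quad x\in\Omega=[-1,1]^m, \tag{4}$$

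where $B$ is symmetric.

**Definition.** The pair $(B,b)$ is *regular* if $b-Bx>0$ for all $x\in\Omega$.

For a regular pair, the objective function decreases strictly in each variable. Hence $x_*=0$ is the solution and the only KKT point, and its multiplier is $b>0$. The active gradients are orthonormal and strict complementarity holds. The critical cone is $\{0\}$, so second-order sufficiency holds as well.

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. In a nonhalting state it either increments a counter, or branches on whether a counter is zero and decrements it if it is not. We use the following classical fact [12, 14]. For every recursively enumerable $\mathcal K\subset\mathbb N$ there is a counter machine which, started with $n$ in its first counter and zero in the others, halts if and only if $n\in\mathcal K$.

For $n\in\mathbb N$ let $S_n=\operatorname{diag}(\gamma^{-n/2},\gamma^{-n/2},1,\dots,1)$. Given $(B,b)$ and $x_0$, a *run with input $n$* is a run of Algorithm 1 of one of two kinds:

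(I) on problem (4) with data $(B,b)$, using $\rho_1=\hat\rho\,(\gamma^n,\gamma^n,1,\dots,1)$;

(II) on problem (4) with data $\big(S_nBS_n,\ \hat\mu\mathbf 1+S_n(b-\hat\mu\mathbf 1)\big)$, using $\rho_1=\hat\rho\mathbf 1$.

**Theorem 1.** *Assume Axiom A. Consider a counter machine that halts exactly on the inputs $n\in\mathcal K$, and does so after $T(n)$ steps. There exist $m$, a point $x_0\in\{-1,1\}^m$ and a nonempty open set $\mathcal U$ of pairs $(B,b)$ such that the following holds for all $(B,b)\in\mathcal U$, all $n\in\mathbb N$ and every run with input $n$.*

*(a) The data of the problem are regular, and $\|x_k\|\le\frac\tau2\|x_{k-1}\|$ for all $k\ge1$.*

*(b) If $n\notin\mathcal K$, all the penalty parameters tend to infinity and $x_k\to0$ Q-superlinearly.*

*(c) If $n\in\mathcal K$, then $\rho_k$ is eventually constant, $\lim_k\|\rho_k\|\ge\hat\rho\,\gamma^{T(n)}$, and $\liminf_k\|x_k\|^{1/k}>0$.*

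*If $\gamma\ge36$, the set $\mathcal U$ can be chosen so that all its matrices $B$ are positive definite.*

**Corollary 1.** *Assume Axiom A and let $\gamma$ and $\hat\mu$ be rational. There exist $m$ and $x_0$ such that the following holds for Algorithm 1 with $\rho_1=\hat\rho\mathbf 1$, on the problems (4) of dimension $m$ with regular rational data.*

*(a) It is undecidable whether $\{\rho_k\}$ is bounded. It is also undecidable whether $\{x_k\}$ converges superlinearly.*

*(b) No computable function of the data bounds $\sup_k\|\rho_k\|$ on all the problems for which this supremum is finite.*

*If $\gamma\ge36$, both statements remain true for strictly convex problems.*

*Proof.* Apply Theorem 1 to an undecidable, recursively enumerable set $\mathcal K$ of even numbers, and fix a rational pair in $\mathcal U$. For even $n$, the data in (II) are rational and computable from $n$. This gives (a). A function as in (b) would give a computable upper bound for $T(n)$ on $\mathcal K$. Running the machine for that many steps would decide $\mathcal K$. □

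**Remark.** Unboundedness alone is easy to obtain for nonconvex problems. With $m=1$ and a small $B<0$, the iterates alternate in sign and (2) fails at every second iteration. The point of Theorem 1 is that failures of (2) can be programmed.

The first step of the proof replaces the algorithm by a recurrence.

**Lemma 1.** *Let $H$ be symmetric, $W^\circ$ positive diagonal, $U\in\mathbb R^m$ and $\omega\in(0,1)$. There exist $\varepsilon>0$ and an open neighborhood $\mathcal N$ of $(H,U)$ with the following property. Let $(H',U')\in\mathcal N$, let $W\ge W^\circ$ be diagonal, and put*

$$B=\varepsilon\kappa\hat\rho\,W^{-1/2}H'W^{-1/2},\qquad b=\hat\mu\mathbf 1+\varepsilon\kappa\hat\rho\,W^{-1/2}U'. \tag{5}$$

*For any run on (4) with $x_0\in\{-1,1\}^m$ and $\rho_1\ge\hat\rho\mathbf 1$, define*

$$W_k=W\operatorname{diag}(\rho_k)/\hat\rho,\qquad u_k=\varepsilon^{-k}W_kW^{-1/2}x_k\qquad(k\ge1).$$

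*Then:*

*(a) $(B,b)$ is regular and $\|x_k\|\le\dfrac{\tau\hat\rho}{2\min_i[\rho_k]_i}\|x_{k-1}\|$ for $k\ge1$.*

*(b) $\|u_1-U\|\le\omega$ and, for $k\ge2$,*

$$u_k=H_kW_{k-1}^{-1}u_{k-1}\quad\text{with}\quad\|H_k-H\|\le\omega. \tag{6}$$

*(c) Suppose that $k=1$, or that $k\ge2$ and $0<|[u_k]_i|\le|[u_{k-1}]_i|/\omega$. Then the $i$-th parameter is increased at iteration $k$ if and only if $[x_{k-1}]_i<0<[x_k]_i$.*

*Proof.* Choose $\vartheta\in(0,1/2)$ and a bounded $\mathcal N$ so that $\|F-I\|\le2\vartheta$ implies $\|F^{-1}H'-H\|\le\omega$ and $\|F^{-1}U'-U\|\le\omega$ on $\mathcal N$. Choose $t_0\in(0,\tau\hat\rho/2)$ so that $|\partial_t\psi/\kappa-1|\le\vartheta$ whenever $|t|\le t_0$ and $|\mu-\hat\mu|\le t_0$. Take

$$0<\varsigma<\min\{t_0,\ \kappa t_0/4,\ \hat\mu/3,\ \hat\mu-\mu_{\min},\ \mu_{\max}-\hat\mu\}.$$

Finally, choose $\varepsilon\le\tau\omega/2$ so small that $\|B\|+\|b-\hat\mu\mathbf 1\|\le\varsigma$ and $\varepsilon\|H'\|\,\|(W^\circ)^{-1}\|\le\vartheta$ for all admissible $H',U',W$. Then $\|b-Bx-\hat\mu\mathbf 1\|\le\varsigma$ on $\Omega$, so the pair is regular.

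Assume that $\|\mu_{k-1}-\hat\mu\mathbf 1\|\le\varsigma$, which is true for $k=1$. Then $\bar\mu_k=\mu_{k-1}$, and the $i$-th partial derivative of the Augmented Lagrangian is

$$\psi([\rho_k]_i[x]_i,[\mu_{k-1}]_i)-[b-Bx]_i.$$

If $[\rho_k]_i[x]_i\ge t_0$, this is at least $\kappa t_0/2-2\varsigma>0$. Likewise it is negative if $[\rho_k]_i[x]_i\le-t_0$. Neither case is possible at a stationary point. Therefore $|[\rho_k]_i[x_k]_i|<t_0$, the point $x_k$ is interior to $\Omega$, and $\mu_k=b-Bx_k$. By induction this holds for every $k$. It also proves (a) for $k=1$.

By the mean value theorem,

$$\mu_k-\mu_{k-1}=\kappa\,\Theta_k\operatorname{diag}(\rho_k)\,x_k, \tag{7}$$

where $\Theta_k$ is diagonal and $\|\Theta_k-I\|\le\vartheta$. For $k\ge2$ the left-hand side is $B(x_{k-1}-x_k)$. Hence $\|x_k\|\le q_k(\|x_{k-1}\|+\|x_k\|)$ with $q_k=t_0/(2\min_i[\rho_k]_i)<1/4$, and (a) follows.

Substituting (5) in (7) gives

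$$(\Theta_k+\varepsilon H'W_k^{-1})u_k=\begin{cases}U'&\text{if }k=1,\\ H'W_{k-1}^{-1}u_{k-1}&\text{if }k\ge2.\end{cases}$$

Since $W_k\ge W^\circ$, the matrix on the left is within $2\vartheta$ of $I$. This proves (b).

Under the hypothesis of (c) we have $[x_{k-1}]_i\ne0$ and $|[x_k]_i|\le\frac\tau2|[x_{k-1}]_i|$. For $k\ge2$ this uses $W_k\ge W_{k-1}$ and $\varepsilon/\omega\le\tau/2$. Moreover $0<[\mu_k]_i\le2[\mu_{k-1}]_i$. So (3) holds, and (2) fails exactly when the sign changes from negative to positive. □

From now on we call the indices $i$ *nodes*, and the diagonal entries of $W_k$ *weights*. Note that $u_k$ and $x_k$ have the same signs.

## 3 Generation of clocks

Let $J\ge1$ and $N\ge4J$ be integers. In this section vectors are functions of $p\in\mathbb Z/N\mathbb Z$. Define

$$\delta=\gamma^{J/N},\qquad D(p)=\gamma^{\min\{\lceil p/2\rceil,J\}}\,\delta^{-p}\quad(0\le p\le N).$$

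Then $D(0)=D(N)=1$ and $D(p)\ge\delta^{\min\{p,N-p\}}$. For $0\le p<N$ we have

$$\frac{\delta D(p+1)}{D(p)}=\begin{cases}\gamma&\text{if }p\in\{0,2,\dots,2J-2\},\\ 1&\text{otherwise.}\end{cases} \tag{8}$$

**Definition.** A symmetric circulant $N\times N$ matrix $H_0$, together with a vector $r$, is an *$(N,J)$-clock* if the following conditions hold.

**(C1)** The map $M$ given by $(Mv)(p)=(H_0v)(p-1)/D(p)$ has the algebraically simple eigenvalue $1$, with eigenvector $r$. Its other eigenvalues have modulus less than $1$.

**(C2)** No entry of $r$ is zero, and $r(p-1)<0<r(p)$ holds exactly for $p\in\{0,2,\dots,2J-2\}$.

**(C3)** The $N$ cyclic shifts of $r$ are linearly independent.

A clock describes a wave that travels around a ring. At iteration $k$, node $i$ has weight $\delta^kD(k-i)$, and $[u_k]_i$ is proportional to $D(k-i)\,r(k-i)$. By (8) and (C2), these weights increase exactly at the sign changes described in Lemma 1(c). Condition (C1) makes the wave stable. Condition (C3) lets us extract any $N$-periodic signal from it.

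### 3.1 A perturbation lemma

For $c,\eta\ge0$ let

$$(\tilde Hv)(p)=v(p+1)+c\,v(p)+v(p-1)-\eta\sum_jv(j),\qquad(\tilde Mv)(p)=\frac{(\tilde Hv)(p-1)}{D(p)}.$$

With $s=\sum_jr(j)$, the equation $\tilde Mr=\lambda r$ reads

$$(\lambda D(p)-1)\,r(p)=c\,r(p-1)+r(p-2)-\eta s. \tag{9}$$

Order the indices as $0,\dots,N-1$. Let $A$ be the lower triangular matrix obtained from $\tilde M$ by setting $\eta=0$ and deleting the terms that wrap around the ring. Thus $(Av)(p)=(v(p)+c\,v(p-1)+v(p-2))/D(p)$, where terms with a negative index are omitted.

**Lemma 2.** *Suppose that $w>0$, $w(0)=1$, $\chi\in(0,1)$ and*

$$(Aw)(p)\le(1-\chi)\,w(p)\qquad(1\le p<N). \tag{10}$$

*Then there is a unique $r^\circ$ with $Ar^\circ=r^\circ$ and $r^\circ(0)=1$, and it satisfies $0\le r^\circ\le w$. Suppose also that*

$$e\equiv4\Big(c\,w(N-1)+w(N-2)+\frac{w(N-1)}{w(1)}+\eta\,\frac{\sum_pw(p)}{\min_pw(p)}\Big)<\frac\chi2.$$

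*Then $\tilde M$ has a simple real eigenvalue $\lambda$ with $|\lambda-1|\le e$, which exceeds the moduli of all its other eigenvalues. The eigenvector can be normalized by $r(0)=1$, and then $|r-r^\circ|\le(2e/\chi)\,w$.*

*Proof.* Use the norm $\|v\|_w=\max_p|v(p)|/w(p)$. The subspace $\{v\mid v(0)=0\}$ is invariant under the nonnegative matrix $A$, and by (10) the restriction of $A$ to it has norm at most $1-\chi$. The Neumann series and (10) give the claims about $r^\circ$.

Since $D\ge1$, we have $\|\tilde M-A\|_w\le e/4$. The norm

$$\|v\|'=\max\{|v(0)|,\ \|v-v(0)r^\circ\|_w\}$$

is within a factor $2$ of $\|v\|_w$, so $\|\tilde M-A\|'\le e$. In the corresponding coordinates $A$ is block diagonal, with the block $1$ and a block of norm at most $1-\chi$. Hence, for $0\le t\le1$, the spectrum of $A+t(\tilde M-A)$ lies in the two disjoint discs $|z-1|\le e$ and $|z|\le1-\chi+e$. By continuity the first disc contains exactly one eigenvalue, counted with multiplicity. This eigenvalue is therefore real.

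Write the eigenvector as $r(0)r^\circ+v$ with $v(0)=0$. Then $(\chi-e)\|v\|_w\le e\max\{|r(0)|,\|v\|_w\}$. Since $\chi-e>e$, the last claim follows. □

Under the hypotheses of Lemma 2, the matrix $H_0=\tilde H/\lambda$ satisfies (C1). Moreover $\lambda>1-\chi$, so (10) shows that $\lambda D(p)-1>0$ for $1\le p<N$.

### 3.2 Clocks for every growth factor

**Lemma 3.** *Let $\gamma>1$ and let $q\ge4$ be even. For all large $J$ there is a $(qJ,J)$-clock.*

*Proof.* Take $c=0$ and $N=qJ$. The numbers $\delta=\gamma^{1/q}$ and $Q=\gamma/\delta^2>1$ do not depend on $J$. Put

$$a_j=\prod_{i=1}^j(Q^i-1)^{-1},\qquad\eta=a_{J-2}/J,\qquad1-\chi=\delta^{-1/2}.$$

Define $w(0)=w(1)=1$ and

$$w(p)=w(p-2)\max\Big\{\frac12,\ \frac1{(1-\chi)D(p)-1}\Big\}\qquad(2\le p<N).$$

Then (10) holds. Because $D(p)\ge\delta^{\min\{p,N-p\}}$, the maximum is bounded, and it differs from $1/2$ for a bounded number of indices. So $2^{-p/2}\le w(p)\le C2^{-p/2}$, with $C$ independent of $J$. Also $a_j=O(Q^{-j^2/2})$. Therefore $e$ tends to zero exponentially in $J$, and Lemma 2 applies.

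The vector $r^\circ$ vanishes at odd indices. Since $D(2j)=Q^j$ for $j\le J$, we have $r^\circ(2j)=a_j$ for these $j$. Hence, uniformly on $|z|=1$,

$$\sum_{p=0}^{N-1}r(p)z^p\ \longrightarrow\ \sum_{j\ge0}a_jz^{2j}=\prod_{i\ge1}(1+z^2Q^{-i})\qquad(J\to\infty).$$

The equality is Euler's identity; it follows from $F(Qz)=(1+z)F(z)$ for $F(z)=\prod_{i\geq 1}(1+zQ^{-i})$. The product has no zero on the unit circle. So, for large $J$, no discrete Fourier coefficient of $r$ vanishes, which is (C3). Taking $z=1$ shows that $s$ tends to a positive limit.

It remains to prove (C2). Let $\tilde a_j=\prod_{i=1}^j(\lambda Q^i-1)^{-1}$. Since $J|\lambda-1|\to0$, we have $\tilde a_j/a_j\to1$ uniformly for $j\le J$. By (9),

$$\frac{r(2j)}{\tilde a_j}=1-\eta s\sum_{i=0}^{j-1}\frac1{\tilde a_i}\qquad(j\le J).$$

Since $a_i/a_{i-1}\to0$, the subtracted term is $O(1/J)$ for all $j\le J-1$. For $j=J$ it is at least a positive constant times $Q^{J-1}/J$. Thus $r(0),r(2),\dots,r(2J-2)$ are positive and $r(2J)<0$. By (9), the remaining even entries are negative.

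Suppose that $r(1)>0$. Then (9) and (10) give $r(p)\le r(1)w(p)$ for all odd $p$. Equation (9) at $p=1$ yields $\lambda D(1)-1<w(N-1)$, which is false for large $J$. So $r(1)\le0$. Applying (9) at $p=3,5,\dots,N-1$, and then at $p=1$, shows that every odd entry is negative. □

### 3.3 Positive definite clocks

**Lemma 4.** *Let $\gamma\ge36$. For all large $N$ there is an $(N,1)$-clock with $H_0$ positive definite.*

*Proof.* Take $J=1$ and $c=2.01$. For $1\le p<N$ we have $D(p)=\gamma^{1-p/N}$. Put

$$y_p=\sqrt{D(p)}-1,\qquad w_t(p)=\prod_{j=1}^p\frac t{y_j},\qquad t\in\{1.01,\ 1.02\}.$$

For large $N$ we have $y_{p-1}\le y_p+0.004$. Since $c/t\le1.991$ and $D(p)=1+y_p(2+y_p)$,

$$D(p)\,\frac{(Aw_t)(p)}{w_t(p)}=1+y_p\Big(\frac ct+\frac{y_{p-1}}{t^2}\Big)\le D(p)-0.005\,y_p,$$

where the term with $y_{p-1}$ is absent for $p=1$. So both vectors $w_t$ satisfy (10) with $\chi=0.005\,y_{N-1}/\gamma$, which is of order $1/N$.

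Let $w=w_{1.02}$ and $\zeta=\frac12\log\gamma\ge\log6$. The inequalities $\exp(u)-1\ge u\exp(u/2)$ for $u\geq 0$ and $N!/N^N\ge\exp(1-N)$ give

$$\frac1{N-1}\sum_{p=1}^{N-1}\log y_p\ \ge\ \log\zeta+\frac\zeta4-1\ >\ 0.03.$$

Since $\log1.02<0.02$, it follows that $w(N-1)\le\exp(-0.01(N-1))$. The sequence $\log w(p)$ is convex because $y_p$ decreases. Therefore $w(p)\le\exp(-0.01p)$ for all $p$. For fixed $p$,

$$\lim_{N\to\infty}w(p)=\Big(\frac{1.02}{\sqrt\gamma-1}\Big)^p\le0.204^p.$$

By dominated convergence, $\sum_{p\ge1}w(p)\le1/3$ for large $N$.

Let $w$ attain its minimum $w_*$ at $p_*$. For $p\le N/2$ we have $y_p\ge\sqrt6-1>1.02$, so $p_*\ge\lfloor N/2\rfloor$. For $0\le\eta\le2w_*/N^2$ we have $e=O(N^{-2})$. Lemma 2 then applies and gives $|r-r^\circ|\le O(1/N)\,w$. Thus, for large $N$,

$$r(1)>0,\qquad\sum_{p\ge1}|r(p)|\le\tfrac12,\qquad s\ge\tfrac12.$$

Condition (C3) follows by diagonal dominance. The eigenvalues of $\tilde H$ are at least $0.01-N\eta>0$, so $H_0$ is positive definite.

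On this interval of values of $\eta$, the vector $r$ depends analytically on $\eta$. At $\eta=0$ it is positive, by the Perron-Frobenius theorem. So we may fix $\eta\in[w_*/N^2,\,2w_*/N^2]$ for which no entry of $r$ vanishes.

The bound $r(p)\le2w_{1.01}(p)$ holds for $p=0,1$. By (9) and (10) it holds for all $p$. Using (9) once more,

$$(\lambda D(p_*)-1)\,r(p_*)\le2\gamma\,w_{1.01}(p_*)-\frac\eta2\le w_*\Big(2\gamma\Big(\frac{1.01}{1.02}\Big)^{p_*}-\frac1{2N^2}\Big)<0$$

for large $N$.

Let $p_1\ge2$ be the first index with $r(p_1)<0$. By (9), $c\,r(p_1-1)+r(p_1-2)<\eta s$, so $r(p_1-1)<\eta s$. Equation (9) now shows successively that $r(p)<0$ for $p_1<p<N$. This proves (C2). □

## 4 Implementation of counter machines

### 4.1 Cyclic programs

A *cyclic program* acts on registers $R_1,\dots,R_\nu$ with values in $\mathbb N$. It is a finite list of instructions $(i,S)$, where $S$ is a set of at most two registers. The instruction means

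$$\text{add 1 to }R_i\text{ if }R_j=0\text{ for all }j\in S.$$

We allow $i\in S$ and $S=\emptyset$. A *round* executes the list in order and then subtracts $1$ from every register. Rounds are numbered from $0$.

**Lemma 5.** *For the machine of Theorem 1 there is a cyclic program with the following properties. Initially $R_1=n$, and the other initial values do not depend on $n$. The registers never become negative. At the start of round $t$, we have $R_2>0$ if and only if $n\in\mathcal K$ and $t>T(n)$.*

*Proof.* Give the machine a new counter $R_2$, and let the halting state loop on itself while incrementing $R_2$. The machine is now a finite set of transitions $\ell$. Each one has a source state, a target state, at most one condition of the form $X=0$ or $X>0$, and a change $\Delta_X(\ell)\in\{-1,0,1\}$ for each counter $X$. Exactly one transition is enabled at each step.

The registers are the counters $X$, a flag $Q_q$ for each state $q$, and auxiliary registers $Z_X$, $E_\ell$ and $F_\ell$. At the start of a round the auxiliary registers are $0$. The flag of the current state is $0$ and the other flags are $1$. The list is the following.

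1. For each $X$, add 1 to $Z_X$ if $X=0$.
2. For each $\ell$, add 1 to $E_\ell$ if the flag of its source is $0$ and its condition holds. The condition $X>0$ is tested as $Z_X=0$.
3. For each $\ell$, add 1 to $F_\ell$ if $E_\ell=0$.
4. For each $\ell$ and $X$, repeat $1+\Delta_X(\ell)$ times: add 1 to $X$ if $F_\ell=0$.
5. For each $q$, add 1 to $Q_q$ if $Q_q=0$. Then, for each $\ell$ whose target is not $q$, add 1 to $Q_q$ if $F_\ell=0$.
6. Add 1 to each auxiliary register that is $0$.

After item 3, $F_\ell=0$ exactly for the enabled transition. So, after the final subtraction, the registers encode the next configuration of the machine. □

### 4.2 Construction of the matrix

Suppose that the program has $l$ instructions. By Lemma 3 there is a clock with $N\ge4J(1+l+\nu)$. If $\gamma\ge36$, we take the clock from Lemma 4 instead. Put

$$\Gamma=\gamma^J=\delta^N,\qquad d=\frac{1-1/\gamma}2,\qquad\beta=\frac d{64\,\Gamma(2\nu+1)}.$$

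We modify the program in three ways:

- Add a register $R_h$, initially $0$, and begin the list with $J$ copies of "add 1 to $R_h$ if $R_2=0$".
- End the list with $J-1$ unconditional increments of each of $R_1,\dots,R_\nu$.
- At the end of a round, subtract $J$ from all the registers instead of $1$.

The values of $R_1,\dots,R_\nu$ at the start of each round are unchanged, and the new list has at most $N/4$ instructions.

Round $t$ will occupy the iterations $k=tN+p$, where $p\in\{1,\dots,N\}$ is the *phase*. Each instruction takes four consecutive phases, called its *slots*. The remaining phases are idle. Let $k_0=(T(n)+1)N$ if $n\in\mathcal K$, and $k_0=\infty$ otherwise. Up to iteration $k_0$ we have $R_h\ge0$. After that, $R_h$ is never incremented.

There are $m=N+2\nu+1$ nodes: the $N$ clock nodes, two *register nodes* $i^+$ and $i^-$ for each $i=1,\dots,\nu$, and a node $h$. In (I) and (II), the first two coordinates are $1^+$ and $1^-$.

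Each node $a$ outside the clock receives a periodic *drive* $\pi_a(p)$. By default the drive is $4$ for the nodes $i^+$, and $-4$ for the nodes $i^-$ and $h$. During the instruction $(i,S)$ we make the following exceptions.

| Slot | Nodes | Drive | Role |
|---|---|---|---|
| 1 | $j^-$, $j\in S$ | $-\delta^{-p}/\beta$ | send |
| 2 | $i^+$ | $\lvert S\rvert-d$ | receive |
| 3 | $j^+$, $j\in S$ | $\delta^{-p}/\beta$ | send |
| 4 | $i^-$ | $d-\lvert S\rvert$ | receive |

For an instruction on $R_h$, the node $h$ plays the role of $i^-$ and there is no $i^+$.

Let $\xi_k\in\mathbb R^N$ have components $[\xi_k]_i=r(k-i)$. By (C3) there are vectors $c_a$ with $c_a^T\xi_{p-1}=\pi_a(p)$ for all $p$. We perturb $c_h$ so that none of its entries is zero, while keeping $|c_h^T\xi_{p-1}-\pi_h(p)|\le d/8$. Let $C$ be the matrix whose rows are the vectors $c_a^T$ of the register nodes. With blocks in the order clock, registers, $h$, and with a small parameter $\sigma>0$, define

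$$H=\begin{pmatrix}H_0&\sigma C^T&\sigma^2c_h\\ \sigma C&\beta(I+\mathbf 1\mathbf 1^T)&\sigma\beta\mathbf 1\\ \sigma^2c_h^T&\sigma\beta\mathbf 1^T&\beta\end{pmatrix},\qquad G=\begin{pmatrix}H_0&0&0\\ C&\beta(I+\mathbf 1\mathbf 1^T)&0\\ c_h^T&\beta\mathbf 1^T&\beta\end{pmatrix}.$$

Let $\Lambda=\operatorname{diag}(I,\sigma I,\sigma^2)$ and $\omega=\sigma^3$. The matrices $H_k$ in (6) then satisfy

$$G_k\equiv\Lambda^{-1}H_k\Lambda=G+o(1),\qquad G_k'\equiv\Lambda H_k\Lambda^{-1}=G^T+o(1). \tag{11}$$

Here and below, $o(1)$ tends to zero with $\sigma$, uniformly in $k$, in $n$ and in the run.

### 4.3 The intended run

The *intended weights* at iteration $k=tN+p$ are

$$\delta^kD(k-i)\ \text{ at clock node }i,\qquad\gamma^{Jt+R_i}\ \text{ at }i^\pm,\qquad\gamma^{Jt+R_h}\ \text{ at }h.$$

The register values are those before the instruction in progress, or those after the last instruction if the phase is idle. There is one exception: in slot 4, the weight of $i^+$ already has its new value.

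All the intended weights are at least $\delta^k/\Gamma$, except that of $h$ for $k>k_0$. For $k\ge k_0$, the weight of $h$ is $\delta^{k_0}$.

Next we define the *intended values* $\hat z_k$. At clock node $i$ the value is $D(k-i)\,r(k-i)$. At any other node,

$$[\hat z_k]_a=\begin{cases}\pi_a(p)-Y-Y_a&\text{in slot 2},\\ \pi_a(p)+Y+Y_a&\text{in slot 4},\\ \pi_a(p)&\text{otherwise,}\end{cases}\qquad Y=\sum_{j\in S}\gamma^{-R_j}.$$

Here $Y_a=\gamma^{-R_j}$ if $a$ was the sender for register $j$ in the preceding slot, and $Y_a=0$ otherwise.

We have $0\le Y+Y_a\le3$. So every node that is not receiving has the sign of its default drive, and its value has modulus at least $1$. A receiver has $Y_a=0$. If the condition of the instruction holds, then $Y=|S|$; otherwise $Y\le|S|-2d$.

It follows that all the intended values outside the clock have modulus at least $d$. Those of nodes that are not sending have modulus at most $7$. The changes from negative to positive occur exactly when the condition holds: at $i^+$ in slot 3, and at $i^-$ in slot 4. Together with (8) and (C2), this gives the following property.

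**(P)** *An intended weight is multiplied by $\gamma$ between iterations $k$ and $k+1$ if the intended value changes from negative to positive between $k-1$ and $k$. Otherwise it is unchanged.*

For $k=1$ we use the signs of $x_0$, which we define as follows: the sign of $r(-i)$ at clock node $i$, and the sign of the default drive elsewhere.

Observe that $i^+$ still has its old weight in slot 3. This timing is what permits instructions with $i\in S$.

Let $W^\circ$ be the matrix of intended weights for $k=1$ and $n=0$. Let $U=\Lambda\hat z_1$, which does not depend on $n$. Apply Lemma 1 to $H,W^\circ,U,\omega$, and let $\mathcal U$ be the image of $\mathcal N$ under (5) with $W=W^\circ$. This set is open and nonempty.

Runs of kind (I) correspond to $W=W^\circ$, and runs of kind (II) to $W=S_n^{-2}W^\circ$. In both cases $W_1=S_n^{-2}W^\circ$, which is the intended matrix for input $n$.

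### 4.4 Stability of the simulation

We fix the remaining constants before choosing $\sigma$. None of them depends on $n$.

By (C1), the line through $r$ has an $M$-invariant complement $V$, with a norm $\|\cdot\|_V$ in which $M$ is a strict contraction. Choose $\alpha>0$ so that every $v\in V$ with $\|v\|_V\le\alpha$ satisfies

$$|v|\le|r|/2\qquad\text{and}\qquad\|c_a\|_1\|v\|\le d/8\ \text{ for all }a.$$

Let

$$Z=\max\{8,\ 1+1/\beta,\ 2\max_pD(p)|r(p)|\},\qquad\Xi=1+\max\{\|G\|,\|G^T\|\}.$$

Let $2a_0>0$ be the smallest modulus of an entry in the last row of $G$, and let $\Phi=\max\{2Z/d,\ 2\Xi/a_0\}$. Choose a positive integer $K$ with

$$\Xi\,\Phi\,\Gamma\delta^{-K}\le a_0/2. \tag{12}$$

Finally, put $k_1=k_0+K$, $Z_0=8$ and $Z_j=8+2\beta\delta^KZ_{j-1}$ for $1\le j\le K$.

**Lemma 6.** *If $\sigma$ is small enough, the following holds for all $n$ and all finite $k$ with $1\le k\le k_1$. The weights $W_k$ and $W_{k+1}$ are the intended ones, and $u_k=t_k\Lambda z_k$, where $t_k>0$ and:*

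*(i) at the clock nodes, $[z_k]_i=D(k-i)\,(r+v_k)(k-i)$ with $v_k\in V$ and $\|v_k\|_V\le\alpha$;*

*(ii) $|[z_k]_a-[\hat z_k]_a|\le d/2$ at the register nodes, and also at $h$ if $k\le k_0$;*

*(iii) $-Z_{k-k_0}\le[z_k]_h\le-d/2$ if $k\ge k_0$.*

*Proof.* We have $\Lambda^{-1}u_1=\hat z_1+o(1)$. So (i) and (ii) hold for $k=1$ with a suitable $t_1=1+o(1)$. By Lemma 1(c) and (P), $W_2$ is the intended matrix.

Assume the claims for $k-1$, and put $y=\delta^{k-1}W_{k-1}^{-1}z_{k-1}$. By (i)–(iii) and the bounds on the intended weights, $\|y\|$ is bounded by a constant that does not depend on $k$, $n$ or $\sigma$. By (6) and (11),

$$\Lambda^{-1}u_k=t_{k-1}\,\delta^{1-k}\,(Gy+o(1)).$$

At clock node $i$, the symmetry and the circulant form of $H_0$ give

$$[Gy]_i=D(k-i)\,(r+Mv_{k-1})(k-i).$$

Decompose the error in the clock block along $r$ and $V$, and absorb the coefficient of $r$ in $t_k$. This gives

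$$t_k=t_{k-1}\delta^{1-k}(1+o(1)),\qquad v_k=Mv_{k-1}+o(1),\qquad z_k=Gy+o(1).$$

Since $M$ is a strict contraction on $V$, (i) holds for small $\sigma$.

At a node $a$ outside the clock,

$$[Gy]_a=c_a^Ty_{\rm clock}+\beta\sum_{a'\text{ register node}}[y]_{a'}+\beta[y]_a. \tag{13}$$

The first term is within $d/4$ of $\pi_a(p)$. A node $a'$ that was not sending at iteration $k-1$ has $\beta|[y]_{a'}|\le8\beta\Gamma$; this includes $h$ when $k\le k_0$. For a sender $j^\pm$, the number $\beta[y]_{j^\pm}$ is within $\beta\Gamma$ of $\pm\gamma^{-R_j}$. Hence, in the cases covered by (ii),

$$|[Gy]_a-[\hat z_k]_a|\le d/4+8\beta\Gamma(2\nu+1)=3d/8.$$

This proves (ii) for small $\sigma$.

At $k=k_0$ the node $h$ is not receiving, so (iii) follows from (ii). For $k>k_0$ the condition in the instructions on $R_h$ always fails, so $-7\le[\hat z_k]_h\le-d$. The first two terms of (13) add up to a number within $3d/8$ of $[\hat z_k]_h$. The last term lies in $[-\beta\delta^KZ_{k-1-k_0},\,0]$. This proves (iii).

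By (i)–(iii), the components of $z_{k-1}$ and $z_k$ have the intended signs. Their moduli lie between two positive constants that do not depend on $\sigma$. Also $t_k\le2t_{k-1}$. So, for small $\sigma$, the hypothesis of Lemma 1(c) holds at every node. By (P), $W_{k+1}$ is the intended matrix. □

### 4.5 Stopping the clock

When the machine halts, the weight of $h$ stops growing while the clock continues to run. We show that $h$ then takes control of all the signs.

**Lemma 7.** *If $\sigma$ is small enough and $n\in\mathcal K$, then $W_k$ is eventually constant. For $k>k_1$, the weight of $h$ is $\delta^{k_0}$ and*

$$[u_k]_h/[u_{k-1}]_h\ge a_0\delta^{-k_0}/2.$$

*Proof.* By (11), we may assume that $\|G_k\|\le\Xi$ and $\|G_k'\|\le\Xi$. We may also assume that every entry in the last column of $G_k'$ has modulus at least $a_0$ and a sign that does not depend on $k$. In particular $[G_k]_{hh}=[G_k']_{hh}\ge a_0$. Finally, assume that $\Phi\Xi\le1/\omega$.

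Write $w_h=\delta^{k_0}\ge1$ and $\varphi(z)=\|z\|/|[z]_h|$. Put $\bar z_k=\Lambda^{-1}u_k$ and $z_k'=\Lambda u_k$, so that

$$\bar z_k=G_kW_{k-1}^{-1}\bar z_{k-1},\qquad z_k'=G_k'W_{k-1}^{-1}z_{k-1}'.$$

Weights never decrease. So, from iteration $k_1$ on, all the weights other than that of $h$ are at least $w_h\delta^K/\Gamma$.

Suppose that $k>k_1$ and that the weight of $h$ in $W_{k-1}$ is $w_h$. Let $F$ be $G_k$ or $G_k'$, let $\varphi(z)\le\Phi$, and let $z^+=FW_{k-1}^{-1}z$. By (12), the components of $w_hW_{k-1}^{-1}z$ other than the last have modulus at most $a_0|[z]_h|/(2\Xi)$. Therefore

$$\Big|\frac{w_h[z^+]_a}{[z]_h}-[F]_{ah}\Big|\le\frac{a_0}2\ \text{ for all }a,\qquad w_h\|z^+\|\le\Xi\,|[z]_h|. \tag{14}$$

Lemma 6 gives $\varphi(\bar z_{k_1})\le\Phi$. We apply (14) with $F=G_k$, inductively for $k>k_1$, and obtain

$$\frac{a_0}2\le\frac{w_h[u_k]_h}{[u_{k-1}]_h}\le\Xi,\qquad\varphi(\bar z_k)\le\frac{2\Xi}{a_0}\le\Phi. \tag{15}$$

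By Lemma 1(c), the weight of $h$ is not increased at iteration $k$, so the induction continues. This proves the second assertion.

Now consider $z_k'$. From (15),

$$\varphi(z_k')\le\frac{2\Xi}{a_0}\max\{1,\ \Gamma\delta^{-K}\varphi(z_{k-1}')\}\le\max\{\Phi,\ \tfrac12\varphi(z_{k-1}')\},$$

where the last inequality uses (12) and $a_0\le\Xi$. So $\varphi(z_k')\le\Phi$ for all large $k$.

For such $k$ we apply (14) with $F=G_k'$. For every node $a$, the quotient $w_h[z_k']_a/[z_{k-1}']_h$ has a fixed sign, and its modulus lies in $[a_0/2,\Xi]$. Together with (15), this shows that $[u_k]_a$ eventually has a fixed sign and that

$$0<|[u_k]_a|\le\Phi\,\Xi\,|[u_{k-1}]_a|.$$

By Lemma 1(c), no weight is increased from then on. □

### 4.6 Proof of Theorem 1

Fix $\sigma$ small enough for Lemmas 6 and 7. Take $x_0$ and $\mathcal U$ as in Subsection 4.3. Part (a) follows from Lemma 1(a).

If $n\notin\mathcal K$, Lemma 6 holds for all $k$. Every weight is then at least $\delta^k/\Gamma$, so all the penalty parameters tend to infinity. Lemma 1(a) gives Q-superlinear convergence. This proves (b).

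If $n\in\mathcal K$, Lemma 7 shows that $\rho_k$ is eventually constant. The final parameter of node $h$ is $\hat\rho\,\gamma^{J(T(n)+1)}$. For $k>k_1$,

$$[x_k]_h/[x_{k-1}]_h\ge\varepsilon a_0\delta^{-k_0}/2,$$

so $\liminf_k\|x_k\|^{1/k}>0$. This proves (c).

Finally, let $\gamma\ge36$. As $\sigma\to0$, the matrix $H$ tends to the block diagonal matrix with blocks $H_0$, $\beta(I+\mathbf 1\mathbf 1^T)$ and $\beta$. These blocks are positive definite. Taking $\sigma$ and then $\mathcal N$ small enough, all the matrices $B$ in (5) are positive definite. □

## 5 Conclusions

The global convergence theorem of [4] cannot be complemented by an effective description of the runs with bounded penalty parameters. This is so even for quadratic programs of a fixed dimension that satisfy the usual regularity assumptions. The obstruction is shared by PHR and 60 of its competitors. It survives small perturbations of the problem in (I), with one neighborhood serving for all inputs.

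Its source is the test (2), which treats every passage from the feasible to the infeasible side as a failure, however small the new violation is. By Theorem 1(a), the test $\|g(x_k)\|\le\tau\|g(x_{k-1})\|$ holds at every iteration of our runs. None of the increases would have been made under that test.

The result has three limitations.

1. It concerns the infinite sequence generated in exact arithmetic, which is also the subject of the classical boundedness theorems. The iterates converge quickly, so a code with a stopping tolerance sees only the beginning of the simulation. The numerical ranking of [4] is not affected.

2. For strictly convex problems we need $\gamma\ge36$. Of the values $\gamma=2,10,100$ tested in [4], the general result covers all three, while the convex result covers only the last. We do not claim that $36$ is the best constant.

3. The method $(P_4,\theta_2)$ and the three methods based on $P_9$ are not covered.
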